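\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Approximation schemes for the local Lipschitz constants of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avant and Morgansen bounded the local Lipschitz constant of an affine-ReLU function with $m$ neurons by one matrix norm, which can be too large by a factor of nearly $\sqrt m$. We give guaranteed upper bounds of adjustable tightness. For each $\alpha\in(0,1]$, our bound is at most the exact constant of the same function after each bias is raised by a fraction $\alpha$ of the amount by which the input can move that neuron. This holds for all weights, biases, inputs and dimensions, whereas the earlier bound has this property only for $\alpha=1$. The running time is $m^{O(1/\alpha^2)}$ times a polynomial, and the order of this exponent is optimal under the Gap Exponential Time Hypothesis. If a small additive error is also allowed, a polynomial of fixed degree suffices. Finally, for deep networks with arbitrary weights and randomly perturbed biases, we obtain any prescribed additive accuracy by reducing the network to one whose number of ReLUs does not depend on the width.
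\end{abstract}

\section{Introduction}

A small change to the input of a neural network can cause a large change in its output \cite{Szegedy}. The local Lipschitz constant quantifies this effect near a given input, and an upper bound on it certifies that no adversarial example is close by. Such a bound says more if we also know how far it can be from the truth.

Avant and Morgansen \cite{Avant} proved that the local Lipschitz constant of $\relu(Ax+b)$ on a Euclidean ball is at most $\norm{RAD}$. Here $R$ holds the largest chord slope of each ReLU, and $D$ removes input coordinates that are known to be fixed. They bound a network by multiplying the bounds of its layers. A related bound is used for training in \cite{Huang}. These bounds are cheap, but they treat all neurons as if they could reach their largest slopes at the same input.

Later methods use semidefinite programming. ECLipsE-Gen-Local \cite{Xu} combines LipSDP \cite{Fazlyab} with local slope intervals, and residual networks are treated in \cite{Residual}. Ebihara et al.\ \cite{Ebihara} use copositive multipliers, remove the neurons that cannot change sign, and give a test that sometimes confirms exactness after the computation. SDP-CROWN \cite{Chiu} couples the neurons of a layer when bounding linear functions of the output. To our knowledge, none of these methods can be tuned to a prescribed tightness on every layer. Exact methods such as \cite{Jordan} take exponential time in the worst case, and several versions of the problem are known to be hard \cite{Jordan,Froese}.

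We measure tightness by a backward error. Let $\Lambda(\alpha)$ be the exact local Lipschitz constant after every bias is raised by $\alpha$ times the largest change that the input can cause in that neuron. The true constant is $\Lambda(0)$, and the bound of \cite{Avant} lies between $\Lambda(0)$ and $\Lambda(1)$. Our results are the following.
\begin{itemize}
\item For every layer and every fixed $\alpha>0$, we give a polynomial-time bound between $\Lambda(0)$ and $\Lambda(\alpha)$ (Theorem~\ref{thm:main} and Proposition~\ref{prp:time}). The degree of the polynomial is $O(1/\alpha^2)$, which is optimal under Gap-ETH (Theorem~\ref{thm:hard}). For every $\alpha<1$, the bounds of \cite{Avant,Huang,Fazlyab,Xu,Ebihara} can exceed ours by a factor of order $\sqrt{m/\log m}$ (Proposition~\ref{prp:gap}).
\item With an additional error $\delta\norm{AD}^2$ in the squared constant, the cost falls to $2^{\poly(1/\alpha,1/\delta)}$ times a fixed polynomial (Theorem~\ref{thm:fpt}).
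\item For networks with randomly perturbed biases, we bound the local Lipschitz constant to within $\delta$ times the product of the weight norms. When the other parameters are fixed, the cost is with high probability a fixed polynomial in the width (Theorem~\ref{thm:net}).
\end{itemize}

Several ideas come from other settings. Relaxing a hard geometric problem by a margin follows Ben-David, Eiron and Simon \cite{BenDavid}, and Proposition~\ref{prp:cover} is the perceptron covering argument of Zhang \cite{Zhang}. Theorem~\ref{thm:fpt} uses an energy increment in the style of Frieze and Kannan \cite{Frieze}. Theorem~\ref{thm:net} is a smoothed analysis \cite{Spielman}. It separates neurons by their distance from the kink, as in \cite{AllenZhu}, and by their influence, as is done for threshold functions in \cite{Servedio}.

Sections~\ref{sec:norms} and~\ref{sec:lip} fix notation and definitions. Section~\ref{sec:relu} treats a single ReLU, Section~\ref{sec:layer} a layer, and Section~\ref{sec:net} a network. Section~\ref{sec:comp} determines the cost of the main bound, Section~\ref{sec:compare} compares it with earlier methods, and Section~\ref{sec:end} concludes.

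\section{Note about norms and notation}\label{sec:norms}

The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. We write $M_H$ for the rows of $M$ indexed by $H$, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $e_i$ for the standard basis vectors. Logarithms are natural. An empty matrix has norm zero, and an empty maximum is zero.

\section{Lipschitz constants}\label{sec:lip}

\subsection{Local Lipschitz constants}

We use the definition and the input sets of \cite{Avant}.

\begin{dfn}
For a nominal input $x_0$ and an input set $\mathcal X$, the \textbf{local Lipschitz constant} of $f$ is
\[
L(x_0,\mathcal X)=\sup_{x\in\mathcal X,\ x\ne x_0}\frac{\norm{f(x)-f(x_0)}}{\norm{x-x_0}}.
\]
\end{dfn}

For an affine-ReLU function $f(x)=\relu(Ax+b)$ with $A\in\R^{m\times n}$, we take
$\mathcal X=\{x_0+D\Delta x:\norm{\Delta x}\le\epsilon\}$,
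where $\epsilon>0$ and $D$ is a diagonal binary matrix. Put $B=AD$. Zero rows of $B$ give constant outputs, so we delete them and assume that some row remains. Write row $i$ of $B$ as $w_i\hat a_i^T$, with $w_i>0$ and $\norm{\hat a_i}=1$. The input can move the $i$th pre-activation by $\epsilon w_i$ in either direction. We call
\[
u_i=\frac{(Ax_0+b)_i}{\epsilon w_i}
\]
the \emph{offset} of neuron $i$. In this notation, Theorem~2 of \cite{Avant} reads
\begin{equation}\label{eq:source}
L(x_0,\mathcal X)\le\norm{RAD},\qquad R=\mathrm{diag}(r_i),\quad r_i=\min\{1,\relu(1+u_i)\}.
\end{equation}

\subsection{Shifted constants and their properties}

\begin{dfn}
For $s\in\R$, the \textbf{shifted constant} $\Lambda(s)$ is the local Lipschitz constant on $\mathcal X$ after each $b_i$ is replaced by $b_i+s\epsilon w_i$.
\end{dfn}

Let $\psi(u,v)=\abs{\relu(u+v)-\relu(u)}$. Positive homogeneity of the ReLU gives
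\begin{equation}\label{eq:Phi}
\Lambda(s)^2=\sup_{0<\norm{\xi}\le1}\frac{\Phi_s(\xi)}{\norm{\xi}^2},\qquad
\Phi_s(\xi)=\sum_i w_i^2\,\psi(u_i+s,\hat a_i^T\xi)^2 .
\end{equation}
We need not restrict $\xi$ to the range of $D$, because replacing $\xi$ by $D\xi$ preserves $\Phi_s$ and does not increase the norm.

\begin{prp}\label{prp:basic}
The function $\psi(u,v)$ is non-decreasing in $u$ and at most $\abs v$. Consequently, raising biases cannot decrease the local Lipschitz constant. Moreover,
\[
\norm{B_{\{i:\,u_i>-s\}}}\le\Lambda(s)\le\norm B,
\qquad
\Lambda(0)\le\norm{RAD}\le\Lambda(1).
\]
\end{prp}
\begin{proof}
The number $\psi(u,v)$ is the length of the positive part of the segment from $u$ to $u+v$. This gives the first two claims and $\Lambda(s)\le\norm B$. If $u_i+s>0$, then $\psi(u_i+s,v)=\abs v$ for small $v$. A small multiple of a top right singular vector of these rows therefore gives the lower bound on $\Lambda(s)$. The last claim follows from \eqref{eq:source} and this lower bound, since $r_i\le1$, and $r_i=0$ unless $u_i>-1$.
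\end{proof}

\section{Local bounds for ReLUs}\label{sec:relu}

We need two facts about a single neuron. The first says that a short chord of its squared response is dominated everywhere by the squared response of a shifted neuron.

\begin{lem}\label{lem:chord}
Let $u\le-\alpha<0$. Let $\ell$ be the affine function that agrees with $\psi(u,\cdot)^2$ at the endpoints of an interval of length $\alpha$. Then $\psi(u,v)^2\le\ell(v)$ on this interval, and $\ell(v)\le\psi(u+\alpha,v)^2$ for all $v\in\R$.
\end{lem}
\begin{proof}
The function $h(v)=\psi(u,v)^2=\relu(u+v)^2$ is convex and non-decreasing. Since $u+\alpha\le0$, we have $\psi(u+\alpha,v)^2=h(v+\alpha)$. Outside the interval, $\ell(v)\le h(v)\le h(v+\alpha)$. Inside it, $h(v)\le\ell(v)\le h(\bar v)\le h(v+\alpha)$, where $\bar v$ is the right endpoint.
\end{proof}

The second fact concerns the part of the squared response that is caused by crossing the kink. Define
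\[
\varphi_u(v)=\begin{cases}\psi(u,v)^2-v^2,&u>0,\\ \psi(u,v)^2,&u\le0.\end{cases}
\]

\begin{lem}\label{lem:rem}
If $u>0$, then $\varphi_u$ is concave. For every $u$,
\[
\abs{\varphi_u(v_1+v_2)-\varphi_u(v_1)-\varphi_u(v_2)}\le5\abs{v_1v_2},
\]
and the left side is zero when $\abs{v_1}+\abs{v_2}\le\abs u$.
\end{lem}
\begin{proof}
For $u>0$ we have $\varphi_u(v)=-\max\{0,\relu(-v)^2-u^2\}$, which is concave. For either sign of $u$, the function $\varphi_u$ is continuous and piecewise smooth, vanishes on $[-\abs u,\abs u]$, and satisfies $\abs{\varphi_u'(v)}\le2\abs v$. By symmetry, assume $\abs{v_1}\le\abs{v_2}$. Then $\abs{\varphi_u(v_1+v_2)-\varphi_u(v_2)}\le4\abs{v_1v_2}$ and $\abs{\varphi_u(v_1)}\le v_1^2\le\abs{v_1v_2}$.
\end{proof}

\section{Local Lipschitz bounds for affine-ReLU functions}\label{sec:layer}

\subsection{Covering the input set}

Fix $\alpha\in(0,1]$. Let $\mathcal C_\alpha$ consist of all sums of at most $4/\alpha^2$ vectors of the form $\pm(\alpha/2)\hat a_i$, with repetitions and the empty sum allowed. Its size is at most $(2m+1)^{4/\alpha^2}$, whatever the input dimension.

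\begin{prp}[after \cite{Zhang}]\label{prp:cover}
If $\norm\xi\le1$, then some $c\in\mathcal C_\alpha$ satisfies $\abs{\hat a_i^T(\xi-c)}\le\alpha/2$ for all $i$.
\end{prp}
\begin{proof}
Start at $c=0$. If the condition fails at $i$, add $\pm(\alpha/2)\hat a_i$ to $c$, using the sign of $\hat a_i^T(\xi-c)$. This lowers $\norm{\xi-c}^2$ by more than $\alpha^2/2-\alpha^2/4=\alpha^2/4$, so it happens fewer than $4/\alpha^2$ times.
\end{proof}

\subsection{Local Lipschitz constant upper bound}

The bound \eqref{eq:source} uses one chord per neuron for the whole input set. We use a different collection of short chords for each $c\in\mathcal C_\alpha$. Let $I=\{i:u_i>-\alpha\}$. For $i\notin I$, let $\ell_{c,i}$ be the affine function that agrees with $\relu(u_i+v)^2$ at the two points $v=\hat a_i^Tc\pm\alpha/2$. Put
\[
G_c(\xi)=\sum_{i\in I}w_i^2\,\psi(u_i+\alpha,\hat a_i^T\xi)^2+\sum_{i\notin I}w_i^2\,\ell_{c,i}(\hat a_i^T\xi).
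\]

\begin{thm}\label{thm:main}
Consider any affine-ReLU function, nominal input $x_0$ and input set $\mathcal X$ as in Section~\ref{sec:lip}. Define $U_\alpha\ge0$ by
\[
U_\alpha^2=\max\Big\{\norm{B_I}^2,\ \max_{c\in\mathcal C_\alpha}\ \sup_{0<\norm\xi\le1}\frac{G_c(\xi)}{\norm\xi^2}\Big\}.
\]
Then
\[
L(x_0,\mathcal X)\le U_\alpha\le\Lambda(\alpha).
\]
Furthermore, $G_c(\xi)-\lambda\norm\xi^2$ is concave in $\xi$ for every $c$ and every $\lambda\ge\norm{B_I}^2$.
\end{thm}
\begin{proof}
We first show that
\begin{equation}\label{eq:sandwich}
\Phi_0(\xi)\le\max_{c\in\mathcal C_\alpha}G_c(\xi)\le\Phi_\alpha(\xi)\qquad\text{for }\norm\xi\le1.
\end{equation}
For the left inequality, choose $c$ by Proposition~\ref{prp:cover} and compare term by term. Terms with $i\in I$ are handled by the monotonicity of $\psi$. For $i\notin I$, the point $\hat a_i^T\xi$ lies in the interval that defines $\ell_{c,i}$, so Lemma~\ref{lem:chord} applies. The right inequality holds for every $c$ by the second part of that lemma.

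Dividing \eqref{eq:sandwich} by $\norm\xi^2$ and taking suprema gives the two bounds, because $\norm{B_I}\le\Lambda(\alpha)$ by Proposition~\ref{prp:basic}. Finally,
\[
G_c(\xi)-\lambda\norm\xi^2=\big(\norm{B_I\xi}^2-\lambda\norm\xi^2\big)
+\sum_{i\in I}w_i^2\varphi_{u_i+\alpha}(\hat a_i^T\xi)+\sum_{i\notin I}w_i^2\ell_{c,i}(\hat a_i^T\xi).
\]
The first term is a negative semidefinite quadratic form, the second is concave by Lemma~\ref{lem:rem}, and the third is affine.
\end{proof}

Concavity lets us evaluate the bound by convex optimization (Section~\ref{sec:comp}). The minimum of $U_\alpha$ and $\norm{RAD}$ satisfies the same two inequalities and is never worse than \eqref{eq:source}.

\subsection{A bound from low-dimensional subspaces}

The size of $\mathcal C_\alpha$ is a polynomial whose degree grows as $\alpha$ shrinks. We can avoid this at the price of an additive error, because a nearly worst perturbation lies in one of a short list of low-dimensional subspaces. In the next theorem we count arithmetic operations and singular value decompositions.

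\begin{thm}\label{thm:fpt}
For $\alpha,\delta\in(0,1]$, a deterministic algorithm uses $2^{\poly(1/\alpha,1/\delta)}\poly(m,n)$ operations and returns $\lambda$ with
\[
L(x_0,\mathcal X)^2\le\lambda\le\Lambda(\alpha)^2+\delta\norm{AD}^2 .
\]
If $\abs{u_i}\ge\alpha/2$ for all $i$, then $\Lambda(\alpha)$ can be replaced by $L(x_0,\mathcal X)$.
\end{thm}
\begin{proof}
Rescale the output so that $\norm B=1$, and put $\gamma=\alpha/2$ and $\beta=\delta\gamma^3/44$. Raise each offset in $(-\gamma,\gamma)$ to $\gamma$ and leave the others unchanged. Let $u_i'$, $\Phi$ and $L'$ be the offsets, the function $\Phi_0$ and the local Lipschitz constant of the resulting layer. Proposition~\ref{prp:basic} gives $\Lambda(0)\le L'\le\Lambda(\alpha)$, and $L'=\Lambda(0)$ if no offset was raised. It therefore suffices to find a number in $[L'^2-\delta,L'^2]$ and add $\delta$ to it. We have
\[
\Phi(\xi)=\xi^TQ\xi+\sum_iw_i^2\varphi_{u_i'}(\hat a_i^T\xi),\qquad
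Q=\sum_{u_i'>0}w_i^2\hat a_i\hat a_i^T,\qquad\norm Q\le L'^2\le1.
\]

\textit{Step 1: The subspaces.} For a subspace $V$, let $H=\{i:\norm{\Pi_V\hat a_i}>\beta\}$. Then
\[
\norm{B_H}_F^2\le\beta^{-2}\norm{B\Pi_V}_F^2\le\beta^{-2}\dim V.
\]
Let $V^+$ be the span of $V$, $QV$, and the right singular vectors of $B_H$ with singular value greater than $\beta$. Thus $\dim V^+\le(2+\beta^{-4})\dim V$. Fix a $1/2$-net of the unit sphere of $V^+\cap V^\perp$. An \emph{extension} of $V$ is the span of $V$ and one vector of this net.

Let $\mathcal V$ contain all subspaces obtained from a line $\R\hat a_i$ by at most $4/\beta^2$ extensions. Each has dimension at most $1+4/\beta^2$. In dimension $d$, a grid gives a net of size $2^{\poly(d)}$. Hence $\mathcal V$ has at most $m\,2^{\poly(1/\beta)}$ members, and it can be listed within the stated cost.

\textit{Step 2: Splitting a maximizer.} Suppose $L'^2>\norm Q$. Since $\Phi(\xi)=\xi^TQ\xi$ for $\norm\xi\le\gamma$, compactness shows that $\Phi(\xi)=L'^2\norm\xi^2$ for some $\xi$ with $\gamma\le\norm\xi\le1$. Some $i$ has $\abs{\hat a_i^T\xi}>\gamma$, as otherwise all the terms $\varphi_{u_i'}$ would vanish.

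Start with $V=\R\hat a_i$, and write $\xi_1=\Pi_V\xi$ and $\xi_2=\xi-\xi_1$. If $\norm{\Pi_{V^+}\xi_2}>\beta$, then a net vector has inner product greater than $\beta/2$ with $\xi$. The corresponding extension raises $\norm{\Pi_V\xi}^2$ by more than $\beta^2/4$. Repeating this, we reach $V\in\mathcal V$ with
\[
\norm{\xi_1}\ge\gamma,\qquad\norm{\Pi_{V^+}\xi_2}\le\beta.
\]

\textit{Step 3: The interaction of the two parts.} We bound $\Phi(\xi)-\Phi(\xi_1)-\Phi(\xi_2)$. The quadratic form contributes $2\xi_2^TQ\xi_1\le2\beta$, because $Q\xi_1\in V^+$. Splitting $\xi_2$ along $V^+$ and its orthogonal complement gives $\norm{B_H\xi_2}\le2\beta$. By Lemma~\ref{lem:rem} and Cauchy--Schwarz, the neurons in $H$ contribute at most $5\norm{B_H\xi_1}\norm{B_H\xi_2}\le10\beta$.

A neuron $j\notin H$ has $\abs{\hat a_j^T\xi_1}\le\beta\le\gamma/2$. By Lemma~\ref{lem:rem}, it contributes only if $\abs{\hat a_j^T\xi_2}>\gamma/2$, and then by at most
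\[
5\beta w_j^2\abs{\hat a_j^T\xi_2}\le(10\beta/\gamma)\,w_j^2(\hat a_j^T\xi_2)^2 .
\]
These terms sum to at most $10\beta/\gamma$. Since $\Phi(\xi_2)\le L'^2\norm{\xi_2}^2$, we obtain
\[
L'^2\big(\norm{\xi_1}^2+\norm{\xi_2}^2\big)=\Phi(\xi)\le\Phi(\xi_1)+L'^2\norm{\xi_2}^2+22\beta/\gamma .
\]
Therefore $\Phi(\xi_1)/\norm{\xi_1}^2\ge L'^2-22\beta/\gamma^3=L'^2-\delta/2$.

\textit{Step 4: The search.} Both $\Phi$ and $\norm\cdot^2$ are $2$-Lipschitz on the unit ball, and their ratio lies in $[0,1]$. The ratio is thus $(4/\gamma^2)$-Lipschitz on the shell $\gamma\le\norm\xi\le1$. For each $V\in\mathcal V$, evaluate it on a $(\delta\gamma^2/8)$-net of the shell in $V$, which needs $2^{\poly(1/\beta)}$ points. The maximum of these values and $\norm Q$ lies in $[L'^2-\delta,L'^2]$. This is also true in the remaining case $L'^2=\norm Q$.
\end{proof}

For most values of a common bias shift, the backward error can be removed without any assumption on the offsets.

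\begin{prp}\label{prp:generic}
Let $\kappa,\delta\in(0,1]$ and $\alpha=\kappa\delta$. For all $s\in\R$ outside a set of measure at most $\kappa$, Theorem~\ref{thm:fpt} applied to the layer shifted by $s$ returns $\lambda$ with
$\Lambda(s)^2\le\lambda\le\Lambda(s)^2+2\delta\norm{AD}^2$.
\end{prp}
\begin{proof}
The function $\Lambda^2$ is non-decreasing. It equals $0$ for very negative $s$ and $\norm B^2$ for large $s$. Hence $\int_\R(\Lambda(s+\alpha)^2-\Lambda(s)^2)\,ds=\alpha\norm B^2$, and the integrand exceeds $\delta\norm B^2$ on a set of measure at most $\alpha/\delta$.
\end{proof}

\section{Network-wide bounds}\label{sec:net}

The bounds above can replace \eqref{eq:source} in the layer-by-layer procedure of \cite{Avant}. However, even a product of exact layer constants can be loose, so we now bound a network as a whole. Let
\[
z_0=x,\qquad y_l=A_lz_{l-1}+b_l,\quad z_l=\relu(y_l)\quad(1\le l\le N),\qquad f(x)=A_{N+1}z_N+b_{N+1}\in\R^p .
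\]
Let $\mathcal X$ be the ball of radius $\epsilon$ about $x_0$; a matrix $D$ can be absorbed into the first layer. We assume $\norm{A_l}\le1$ for all $l$. Any network can be rescaled to this form, after which additive errors are measured in units of the product of its weight norms. Let $y_l^0$ be the value of $y_l$ at $x_0$, let $t_{l,i}=\abs{y^0_{l,i}}$, and let $S_l$ be the diagonal binary matrix that marks the positive entries of $y_l^0$.

\subsection{Linearizing neurons}

Choose a set $K_l$ of \emph{kept} neurons in each layer. Let $\rho_l(y)$ have entries $\relu(y_i)$ for $i\in K_l$ and $(S_ly)_i$ otherwise. Working backward, define maps and subspaces by
\begin{align*}
f_N(z)&=A_{N+1}z+b_{N+1},& f_{l-1}(z)&=f_l\big(\rho_l(A_lz+b_l)\big),\\
V_N&=\text{row space of }A_{N+1},& V_{l-1}&=A_l^T\big(S_lV_l+\mathrm{span}\{e_i:i\in K_l\}\big).
\end{align*}
Write $\Pi_l=\Pi_{V_l}$ and $d_l=p+\sum_{j>l}\abs{K_j}$, so that $\dim V_l\le d_l$. The \emph{reduced network} $f_0$ has ReLUs only at the kept neurons.

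\begin{prp}\label{prp:reduce}
Partition the neurons of layer $l$ outside $K_l$ into sets $I_l$ and $F_l$, with $t_{l,i}>0$ on $F_l$. Then $f_0(x)$ depends only on $\Pi_0x$, and the local Lipschitz constants of $f$ and $f_0$ differ by at most
\[
E=\sum_{l=1}^N\Big(\norm{(\Pi_l)_{I_l}}+\epsilon\max_{i\in F_l}\frac{\norm{\Pi_le_i}}{4t_{l,i}}\Big).
\]
\end{prp}
\begin{proof}
The vector $\Pi_l\rho_l(y)$ is determined by $\Pi_lS_ly$ and the entries of $y$ in $K_l$. By downward induction, $f_l(z)$ depends only on $\Pi_lz$. Since $f_l$ is $1$-Lipschitz, it follows that $\norm{f_l(z)-f_l(z')}\le\norm{\Pi_l(z-z')}$.

Fix $x\in\mathcal X$, and let $y_l$ be the pre-activations of the original network at $x$. Telescoping gives
\[
f(x)-f_0(x)=\sum_{l=1}^N\big[f_l(\relu(y_l))-f_l(\rho_l(y_l))\big].
\]
For a fixed $l$, put $v=y_l-y_l^0$ and $r=\relu(y_l)-\rho_l(y_l)$. Then $\norm v\le\norm{x-x_0}\le\epsilon$, and $r$ vanishes on $K_l$. Checking the two possible signs of $y_{l,i}^0$ gives $0\le r_i\le\relu(\abs{v_i}-t_{l,i})$. In particular, $r_i\le\abs{v_i}$ on $I_l$ and $r_i\le v_i^2/(4t_{l,i})$ on $F_l$. Hence
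\[
\norm{\Pi_lr}\le\norm{(\Pi_l)_{I_l}}\norm v+\norm v^2\max_{i\in F_l}\frac{\norm{\Pi_le_i}}{4t_{l,i}} .
\]
Summing yields $\norm{f(x)-f_0(x)}\le E\norm{x-x_0}$. This includes $f(x_0)=f_0(x_0)$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Perturbed biases}

Some assumption is needed before $E$ can be made small with few kept neurons. To see this, let $M$ be the oriented vertex-edge incidence matrix of a cubic graph on $\nu$ vertices. The function $\norm{Mx}_1$ is a network with one hidden layer whose weight norms have product at most $\sqrt{24\nu}$. Its local Lipschitz constant at $0$ is $\max_{s\in\{\pm1\}^\nu}\norm{M^Ts}$, which is twice the square root of the maximum cut. That cut has at least $3\nu/4$ edges. An additive approximation scheme for all networks would thus give an approximation scheme for Max-Cut on cubic graphs, and none exists unless $\mathrm P=\mathrm{NP}$ \cite{Alimonti}.

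We keep the weights and the nominal input arbitrary, and add independent noise $\sigma(g+h)$ to each hidden bias. Here $\sigma>0$, $g$ is standard Gaussian, and $h$ is independent of $g$ with Laplace density $e^{-\abs h}/2$. One difficulty is that $\Pi_l$ depends on later layers, which depend in turn on the noise in layer $l$. The next lemma deals with this.

\begin{lem}\label{lem:noise}
For each $l$, after enlarging the probability space, there is a sigma-field that determines $y^0_{l+1},\dots,y^0_N$ and has the following property. Conditionally on it, the entries of $y_l^0$ are independent, and $\Pr(t_{l,i}\le\tau)\le110\,\tau/\sigma$ for all $i$ and all $\tau>0$.
\end{lem}
\begin{proof}
By scaling, take $\sigma=1$. If $l<N$, write the Gaussian noise of layer $l+1$ as
\[
A_{l+1}g'+(\Id-A_{l+1}A_{l+1}^T)^{1/2}g'',
\]
with independent standard Gaussian vectors $g'$ and $g''$. If $l=N$, take $g'$ and $g''$ independent of the network. Put $\zeta=\relu(y_l^0)+g'$. Condition on the layers before $l$, on $\zeta$ and $g''$, on the Laplace noise of layer $l+1$, and on all noise after layer $l+1$. These data determine $y^0_{l+1},\dots,y^0_N$.

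Given the earlier layers, the pairs $(y^0_{l,i},\zeta_i)$ are independent. The entries of $y_l^0$ are therefore conditionally independent, with densities proportional to
\[
\pi(y-\mu_i)\,k(y),\qquad k(y)=\exp\big(-(\zeta_i-\relu(y))^2/2\big).
\]
Here $\mu_i$ is fixed by the earlier layers and $\pi$ is the density of $g+h$. The Laplace part ensures $\pi(t)\le e^{\abs{t-t'}}\pi(t')$ for all $t,t'$.

Let $\abs y\le1$. If $\zeta_i\ge2$, then $k(y)\le k(y')$ for all $y'\in[1,2]$. If $\zeta_i<2$, then $k(y)\le e^2k(y')$ for all $y'\in[-1,0]$. In both cases the conditional density at $y$ is at most $e^4$ times its value at each point of an interval of length one. It is thus at most $e^4<55$. This proves the claim for $\tau\le1$, and the claim is trivial for larger $\tau$.
\end{proof}

\subsection{Network-wide bound}

In the next theorem we count arithmetic operations and comparisons of real numbers.

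\begin{thm}\label{thm:net}
Let $\delta,\kappa\in(0,1)$, and put
\[
q=C\,(N/\delta)^6\big((\epsilon/\sigma)^2+\log(2Np/\kappa)\big),\qquad d=p(1+q)^N,
\]
where $C$ is a sufficiently large absolute constant. A deterministic algorithm, given the perturbed network, always returns $U$ with
\[
L(x_0,\mathcal X)\le U\le L(x_0,\mathcal X)+\delta,
\]
where $L$ is the constant of that network. With probability at least $1-\kappa$ over the noise, it keeps at most $d$ neurons, and its cost is a fixed polynomial in the size of the network plus $d^{O(d)}$.
\end{thm}
\begin{proof}
Put $\theta=\delta/(6N)$ and $\tau=\sigma\theta^2/900$. For $l=N,\dots,1$, do the following.
\begin{enumerate}
\item Set $K_l=\{i:\norm{\Pi_le_i}^2>1/q\}$.
\item Put each remaining neuron in $I_l$ if $t_{l,i}\le\tau$, and in $F_l$ otherwise.
\item If $\norm{(\Pi_l)_{I_l}}>\theta$, call the layer \emph{exceptional} and move all of $I_l$ into $K_l$.
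\end{enumerate}

\textit{Accuracy.} For large $C$ we have $\epsilon/(4\tau\sqrt q)\le\theta$. Hence $E\le2N\theta=\delta/3$ in Proposition~\ref{prp:reduce}, for every value of the noise.

To compute the constant of $f_0$, it suffices to consider perturbations in $V_0$. Take as variables their coordinates in a basis of $V_0$, together with the outputs of the kept neurons. Each relation $z=\relu(y)$ is equivalent to $z\ge0$, $z\ge y$ and $z(z-y)=0$. The statement that the constant of $f_0$ exceeds a given number is thus a system of $O(d_0)$ equations and inequalities of degree at most two in at most $2d_0$ variables. Solvability of $k$ such conditions in $j$ variables can be decided in $(2k)^{O(j)}$ operations \cite{Renegar}. Bisection on $[0,1]$, with $O(\log(2/\delta))$ steps, gives an upper estimate within $\delta/3$. We add $\delta/3$ and return the result, which satisfies both required inequalities.

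\textit{Cost.} Since $\sum_i\norm{\Pi_le_i}^2\le d_l$, a layer that is not exceptional has $d_{l-1}\le(1+q)d_l$. If no layer is exceptional, then $d_0\le d$ and the cost is as stated.

We use the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} in the following form. If $X_i$ are independent positive semidefinite matrices of order at most $d$, with $\norm{X_i}\le1/q$ and $\norm{\sum_i\mathbb EX_i}\le\mu\le s$, then $\Pr(\norm{\sum_iX_i}\ge s)\le d(e\mu/s)^{sq}$.

Fix $l$ and condition as in Lemma~\ref{lem:noise}. This determines $\Pi_l$, the set $K_l$ of step 1, and which later layers are exceptional. Suppose that none of them is. For $i\notin K_l$, let $X_i=\Pi_le_ie_i^T\Pi_l$ if $t_{l,i}\le\tau$, and $X_i=0$ otherwise. These are independent operators on $V_l$ of norm at most $1/q$. Their sum has norm $\norm{(\Pi_l)_{I_l}}^2$, and its expectation has norm at most $110\tau/\sigma\le e^{-2}\theta^2$. Layer $l$ is therefore exceptional with conditional probability at most $de^{-\theta^2q}$.

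It follows that some layer is exceptional with probability at most $Np(1+q)^Ne^{-\theta^2q}$. For large $C$ we have $q\ge4N^2/\theta^4$ and $q\ge2\theta^{-2}\log(Np/\kappa)$. Since $\log(1+q)\le\sqrt q$, this probability is at most $\kappa$.
\end{proof}

The number $d$ depends on neither the widths nor the input dimension. In comparison, the exact reduction of \cite{Ebihara} keeps every neuron that can change sign on $\mathcal X$, and this may be all of them.

\section{Computational techniques and their limits}\label{sec:comp}

\subsection{Evaluating the layer bound}

We return to Theorem~\ref{thm:main}. In this section all data are rational, time is counted in bit operations, and $T$ is the length of the input.

\begin{prp}\label{prp:time}
For $\alpha,\eta\in(0,1]$, a number $\lambda$ with
\begin{equation}\label{eq:task}
L(x_0,\mathcal X)^2\le\lambda\le\Lambda(\alpha)^2+\eta
\end{equation}
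can be computed in time $(2m+1)^{16/\alpha^2}\poly(T,1/\alpha,\log(1/\eta))$.
\end{prp}
\begin{proof}
Suppose first that the $w_i$ are rational. For rational $\lambda\ge\norm{B_I}^2$, each function $G_c(\xi)-\lambda\norm\xi^2$ is explicit and concave. The ellipsoid method \cite{GLS} finds its maximum on the unit ball to within $\eta\alpha^2/4$, in time polynomial in its encoding length and the number of digits required. Take the largest estimate over $c\in\mathcal C_\alpha$.

If this estimate exceeds $\eta\alpha^2/4$, then one of the maxima is positive, and \eqref{eq:sandwich} gives $\lambda<\Lambda(\alpha)^2$. Otherwise, \eqref{eq:sandwich} gives $\Phi_0(\xi)\le\lambda\norm\xi^2+\eta\alpha^2/2$ on the ball. For $\norm\xi\le\alpha$, only neurons in $I$ contribute to $\Phi_0$, so there we have $\Phi_0(\xi)\le\lambda\norm\xi^2$. Together these inequalities give $\Lambda(0)^2\le\lambda+\eta/2$.

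Start with a rational $\lambda_-\in[\norm{B_I}^2,\norm{B_I}^2+\eta/4]$ and with $\lambda_+=\norm B_F^2+1$. Bisection with this test preserves $\lambda_-\le\Lambda(\alpha)^2+\eta/4$ and $\Lambda(0)^2\le\lambda_++\eta/2$. Once $\lambda_+-\lambda_-\le\eta/4$, return $\lambda_++\eta/2$.

This argument and the proof of Theorem~\ref{thm:main} need only $\norm{\hat a_i}\le1$. In general, we may therefore replace $w_i$ by a rational number in $[w_i,2w_i]$, rescale $\hat a_i$ and $u_i$ accordingly, and use $\alpha/2$ in place of $\alpha$. The resulting bias shifts are no larger than those that define $\Lambda(\alpha)$.
\end{proof}

\subsection{Optimality of the exponent}

The Gap Exponential Time Hypothesis (Gap-ETH) asserts that there are $a,a'>0$ with the following property. No randomized algorithm running in time $O(2^{ak})$ distinguishes satisfiable 3-CNF formulas with $k$ variables and $O(k)$ clauses from those in which every assignment violates a fraction $a'$ of the clauses. Chalermsook et al.\ \cite{Chalermsook} proved that it implies the following. There are $c_0,r_0>0$ such that, for all fixed integers $r'\ge r\ge r_0$, no algorithm running in time $O(\nu^{c_0r})$ distinguishes $\nu$-vertex graphs with a clique of size $r'$ from those with no clique of size $r$.

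\begin{thm}\label{thm:hard}
Assume Gap-ETH. There are $c,\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0)$, no algorithm achieves \eqref{eq:task} with $\eta=1/100$ in time $O(T^{c/\alpha^2})$.
\end{thm}
\begin{proof}
Put $j=\lfloor1/(1200\alpha)\rfloor$ and $h=8j$. We distinguish graphs on $\nu$ vertices with a clique of size $h^2$ from those with none of size $j^2$. The input has one coordinate $x_i$ per vertex and an extra coordinate $x_*$. Take $x_0=0$, $D=\Id$, $\epsilon=2h$ and $W=15\nu h$. The layer has three kinds of neurons.
\begin{itemize}
\item Each vertex $i$ has a \emph{reward} neuron $\relu(x_i+x_*-h-3/4)$.
\item Consider the constraints $x_*\le h$, $x_i\le1$ for all $i$, and $x_i+x_k\le1$ for distinct non-adjacent $i,k$. Each constraint $g^Tx\le t$ has a \emph{barrier} neuron $\relu(W(t-g^Tx))$.
\item \emph{Padding} neurons have the form $\relu(W(g^Tx+2\epsilon))$ and are affine on the ball. We use $g=e_i-e_k$ for each non-adjacent pair, which makes the sum of $gg^T$ over barrier and padding neurons diagonal. We then use copies of coordinate vectors until this sum equals $2\nu\,\Id$.
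\end{itemize}

The shift by $\alpha$ moves each reward or barrier threshold by at most $\sqrt2\,\alpha\epsilon\le1/50$. A barrier with threshold $t'$ has squared deviation $W^2\min\{g^Tx,t'\}^2$. With or without the shift, we therefore have
\[
\norm{f(x)-f(0)}^2=2\nu W^2\norm x^2+\mathrm{Rew}(x)-W^2\,\mathrm{Pen}(x).
\]
Here $\mathrm{Rew}(x)\le8\nu h^2$ is the sum of the squared outputs of the reward neurons, and $\mathrm{Pen}(x)$ is the sum of $(g^Tx)^2-t'^2$ over barriers with $g^Tx>t'$.

\textit{Case 1: There is a clique of size $h^2$.} Let $x_*=h$, and let the other coordinates be the indicator vector of the clique. Then $\norm x^2=2h^2$. Without the shift, $\mathrm{Pen}(x)=0$ and $\mathrm{Rew}(x)=h^2/16$. Hence $\Lambda(0)^2\ge2\nu W^2+1/32$.

\textit{Case 2: There is no clique of size $j^2$.} Consider the shifted layer and any $x$ in the ball with $\mathrm{Rew}(x)>W^2\mathrm{Pen}(x)$. If an original constraint were violated by more than $1/25$, we would have $W^2\mathrm{Pen}(x)\ge W^2/25>8\nu h^2$. So all constraints hold up to $1/25$.

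Each vertex with positive reward then has $x_i>3/4-1/50-1/25=0.69$. These vertices must be pairwise adjacent, so there are fewer than $j^2$ of them. Each has squared reward at most $(1/4+2/25+1/50)^2<1/8$. At least one reward is positive, which forces $x_*>h-0.31\ge h/2$. Therefore
\[
\Lambda(\alpha)^2\le2\nu W^2+\frac{j^2/8}{h^2/4}=2\nu W^2+\frac1{128}.
\]

Since $1/128+1/100<1/32$, a number satisfying \eqref{eq:task} separates the two cases. The layer has $O(\nu^2)$ neurons and can be written down in time $O(\nu^4)$. For small $\alpha_0$ we have $1/\alpha\le2400j$, $j^2\ge r_0$ and $c_0j^2\ge4$. With $c=c_0/(4\cdot2400^2)$, the total time would be $O(\nu^{c_0j^2})$, a contradiction.
\end{proof}

In particular, under Gap-ETH the additive error in Theorem~\ref{thm:fpt} cannot be removed while keeping a polynomial of fixed degree.

\section{Comparison with other methods}\label{sec:compare}

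Call a method \emph{slope-based} if it assigns to each neuron an interval containing its chord slopes on $\mathcal X$, and its bound is valid for all activations with slopes in those intervals. This includes \eqref{eq:source} and the methods of \cite{Huang,Fazlyab,Xu}.

The method of \cite{Ebihara} uses more than slopes. By the proof of Theorem~1 there, it produces $\Gamma,\tau\ge0$ with
\begin{equation}\label{eq:ebihara}
\norm{f(x)-f(x_0)}^2\le\Gamma^2+\tau\big(\norm{x-x_0}^2-\epsilon^2\big)\qquad\text{for all }x\in\R^n,
\end{equation}
and reports $\Gamma$ as a bound on the output deviation over the ball. Our corresponding bound is $\epsilon U_\alpha$.

\begin{prp}\label{prp:gap}
For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For each $m\ge2$, some layer with $m$ neurons and $\epsilon=1$ has $U_\alpha\le\Lambda(\alpha)\le\sqrt2$, while every slope-based bound and every $\Gamma$ satisfying \eqref{eq:ebihara} is at least $c_\alpha\sqrt{m/\log m}$.
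\end{prp}
\begin{proof}
Put $\gamma=(1-\alpha)/2$ and $n=\lceil16\gamma^{-4}\log m\rceil$. Hoeffding's inequality and a union bound over pairs of random sign vectors give unit vectors $a_1,\dots,a_m\in\R^n$ with $\abs{a_i^Ta_j}\le\gamma^2/2$ for $i\ne j$. Use them as the rows of $A$, and take $x_0=0$, $D=\Id$ and $b_i=\gamma-1$. Then $\norm A\ge\sqrt{m/n}$.

After the shift by $\alpha$, neuron $i$ responds only if $a_i^Tx>\gamma$. Suppose that $k\ge1$ neurons respond at a point of the unit ball. The sum of their rows has squared norm at least $k^2\gamma^2$ and at most $k+k^2\gamma^2/2$, so $k\le2/\gamma^2$. Their Gram matrix then has norm at most $1+k\gamma^2/2\le2$. This proves $\Lambda(\alpha)\le\sqrt2$.

Without the shift, neuron $i$ has chord slope $\gamma$ between $x=0$ and $x=a_i$. A slope-based bound is thus valid for the linear map $\gamma A$, and is at least $\gamma\norm A$.

In \eqref{eq:ebihara}, the choice $x=0$ gives $\Gamma^2\ge\tau$. Let $v$ be a unit top right singular vector of $A$, with its sign chosen so that $\norm{\relu(Av)}^2\ge\norm A^2/2$. Letting $x$ tend to infinity along $v$ gives $\tau\ge\norm A^2/2$.
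\end{proof}

Every neuron in this example can change sign, so the reduction step of \cite{Ebihara} removes none of them. The gap is also nearly the largest possible for \eqref{eq:source}. Indeed, taking $\xi=\hat a_i$ in \eqref{eq:Phi} gives $L(x_0,\mathcal X)\ge r_iw_i$ for each $i$, and hence $\norm{RAD}\le\sqrt m\,L(x_0,\mathcal X)$.

\section{Conclusion}\label{sec:end}

The bound $\norm{RAD}$ controls the local Lipschitz constant of an affine-ReLU function up to a relative bias shift of one. We reduced this shift to any $\alpha>0$, for every layer, and showed that the cost $m^{O(1/\alpha^2)}$ has an exponent of optimal order under Gap-ETH. We also gave additive approximation schemes of fixed polynomial degree for layers and for networks with perturbed biases.

These results are theoretical. Their dependence on the accuracy is large, and we have not tested them numerically. The cost in Theorem~\ref{thm:net} is doubly exponential in the depth, and its proof uses both the Gaussian and the Laplace part of the noise. Natural next steps are to improve the dependence on depth, to treat purely Gaussian noise, and to include max pooling in the network-wide reduction.

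\end{document}
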